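# SHORT CERTIFICATES FOR POSITIVE DEFINITE COMBINATIONS OF FOREST-PATTERNED MATRICES AND FOR SECOND-ORDER CONE FEASIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the exact version of the problem whether symmetric matrices have a Positive Definite Linear Combination (PDLC). Even for tridiagonal matrices, every PDLC may need exponentially many digits. We prove that if rational matrices share a sparsity pattern that is a forest and have a PDLC, then some PDLC is computed by an arithmetic circuit of polynomial size. Consequently, exact second-order cone feasibility lies in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$, with no regularity assumption. It lies in NP if and only if PosSLP, the sign problem for integer circuits, does. For arbitrary patterns, assuming strict complementarity with a known condition bound $\kappa$, the same algorithm solves the constrained max-min eigenvalue problem to accuracy $\epsilon$. Its number of exact arithmetic operations is polynomial in the dimensions, $\log\kappa$ and $\log\log(1/\epsilon)$.

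***Index Terms*—** Positive definite combination, max-min eigenvalue, second-order cone programming, arithmetic circuits

## 1. INTRODUCTION

Finding a PDLC is a step in moving-average identification and blind source separation. The algorithms of [2][3] assume that one exists. Cai, Peng and Zhang [1] asked how to decide whether some constrained combination has smallest eigenvalue at least $\sigma$, and how to obtain it. Their alternating projections answer this up to a tolerance.

Removing the tolerance is hard, because solutions can be too long to write down. In Khachiyan's example (see [4]), the diagonal blocks

$$\alpha_1-2\alpha_0,\qquad \begin{pmatrix}\alpha_{k+1}&\alpha_k\\ \alpha_k&\alpha_0\end{pmatrix}\quad(1\le k<n)$$

are all positive definite only if $\alpha_n/\alpha_0>2^{2^{n-1}}$. Pataki and Touzov [4] ask how such solutions can be represented in polynomial space, and give a partial answer.

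For $n$ matrices of order $p$, exact semidefinite feasibility is decidable with $np^{O(\min(n,p^2))}$ arithmetic operations [5]. Both answers have certificates made of real numbers [6], and Meiburg [7] recently placed the rational problem in $\mathrm{BPP}^{\mathrm{C_2P}}$. Even with $2\times2$ blocks it is at least as hard as PosSLP [9], the problem of deciding whether a division-free circuit computes a positive integer [8]. Reductions in the opposite direction are known for special problems, such as sums of square roots [8], where Newton's method has an accessible starting point.

We give a nondeterministic converse for all forest patterns, and hence for all second-order cone programs. Strictly feasible instances have solutions computed by short circuits (Theorem 1). Both answers to the existence question have polynomially long binary certificates, which are checked by sign tests on circuits (Theorem 2). We do not know how this upper bound compares with that of [7], and we do not prove it for general patterns.

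For general patterns we obtain a deterministic $\log\log(1/\epsilon)$ bound under strict complementarity (Theorem 3). Interior point methods converge superlinearly under this condition [10], and quadratically if nondegeneracy is added [11], but those results are asymptotic. Our bound is global and contains no nondegeneracy constant.

All three theorems come from one algorithm, which magnifies the problem around an unknown subspace. Away from a few critical scales, one linear least-squares problem gives a very long step. Mixing short steps with least-squares long steps is an idea of Vavasis and Ye for linear programming [12]. We count the critical scales with the convex function of Kempf and Ness [13].

Section 2 reformulates the problem. Section 3 presents the algorithm and its convergence, Section 4 derives the theorems, and Section 5 concludes.

## 2. PROBLEM FORMULATION

Let $\mathbb S^p$ be the space of real symmetric $p\times p$ matrices with $\langle X,Y\rangle=\operatorname{tr}(XY)$. We write $\|\cdot\|$ for the Frobenius norm of a matrix or linear operator, and $\|\cdot\|_2$ for the spectral norm.

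An *operation* is an exact $+,-,\times,\div$ or comparison of real numbers. Operation counts are not bit counts. A *circuit* is a sequence of arithmetic operations that starts from the input entries and the constant 1.

Matrices have a common *forest pattern* if all their nonzero off-diagonal entries lie on the edges of one forest on $\{1,\dots,p\}$. Examples are tridiagonal matrices and direct sums of arrowhead matrices. The latter express all second-order cone constraints, including the ellipsoid and cube constraints of [1]. The *margin* of a subspace $\mathcal L\subseteq\mathbb S^p$ containing a positive definite matrix is

$$\mu=\max\{\lambda_{\min}(X): X\in\mathcal L,\ \operatorname{tr}X=1\}.$$

We use the ellipsoid method [14] in the following form. Suppose a subset of $\mathbb S^p$ is defined by $\|Z\|\le R$ and linear matrix inequalities of total order $O(p)$, and contains a ball of known radius $\delta$. Then a point of it can be found with $\operatorname{poly}(p,\log(2R/\delta))$ operations. Separating hyperplanes come from symmetric Gaussian elimination.

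Our problems will be reduced to approximating one rectangular matrix. Fix a partition $p=a+b$, with blocks $X_{11},X_{21},X_{22}$. For $U\in\mathbb R^{b\times a}$ and $r>0$ put

$$G_{U,r}=\begin{pmatrix}I&0\\-U/r&I/r\end{pmatrix},\qquad \mathcal L_{U,r}=G_{U,r}\,\mathcal L\,G_{U,r}^T .$$

Let $K\ge1$ and $r_0>0$. We call $U^*$ a *$(K,r_0)$-anchor* of $\mathcal L$ if there are $\hat X\in\mathcal L_{U^*,r_0}$ and $\hat Y\in(\mathcal L_{U^*,r_0})^\perp$ with

$$\hat X_{11}\succeq I,\qquad \hat Y_{22}\succeq I,\qquad \|\hat X\|,\|\hat Y\|\le K. \tag{1}$$

The task is to approximate an unknown anchor $U^*$, given $\mathcal L$, $K$, $r_0$ and a bound $R\ge\max(r_0,\|U^*\|)$. The algorithm maintains a pair $(U,r)$ with

$$r\ge r_0,\qquad \|U-U^*\|\le r. \tag{2}$$

For such a pair, write $W=(U^*-U)/r$ and $\theta=r_0/r$, and let $\Pi$ be the orthogonal projector onto $\mathcal L_{U,r}$. The following lemma is proved in Appendix A.

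**Lemma 1:** *Assume (1) and (2), and define the positive semidefinite matrices*

$$X^\circ=\begin{pmatrix}I\\W\end{pmatrix}\hat X_{11}\begin{pmatrix}I&W^T\end{pmatrix},\qquad Y^\circ=\begin{pmatrix}-W^T\\I\end{pmatrix}\hat Y_{22}\begin{pmatrix}-W&I\end{pmatrix}.$$

*1) There are $X\in\mathcal L_{U,r}$ and $Y\in(\mathcal L_{U,r})^\perp$ with $X_{11}=\hat X_{11}$ and $\|X-X^\circ\|,\|Y-Y^\circ\|\le4K\theta$. The matrices $X,Y,X^\circ,Y^\circ$ have norm at most $4K$.*

*2) For every $V\in\mathbb R^{b\times a}$ and $M\succeq I$,*

$$\Big\langle Y^\circ,\begin{pmatrix}I\\V\end{pmatrix}M\begin{pmatrix}I&V^T\end{pmatrix}\Big\rangle\ge\|V-W\|^2. \tag{3}$$

## 3. ALGORITHMIC FRAMEWORK AND ANALYSIS

### 3.1. Iterative Procedure

Each iteration finds $V$ and $\beta\le1/2$ with $\|V-W\|\le\beta$, and replaces $(U,r)$ by $(U+rV,\beta r)$. There are two kinds of step. We assume (1) and (2) throughout.

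#### 3.1.1. Short step

**Proposition 1:** *Let $\theta\le1/(256pK^2)$ and $\delta=1/(32pK)$. With $\operatorname{poly}(p,\log 2K)$ operations one can find $Z\in\mathbb S^p$ such that $\tilde Z=\Pi Z+\delta I$ satisfies*

$$\tilde Z\succeq0,\qquad \tilde Z_{11}\succeq I,\qquad \|Z\|\le5K. \tag{4}$$

*For any such $Z$, the matrix $V=\tilde Z_{21}\tilde Z_{11}^{-1}$ satisfies $\|V-W\|\le1/2$.*

**Proof:** We have $4K\theta\le\delta/2$. So if $\|Z-X\|\le\delta/2$, then $\|\Pi Z-X^\circ\|\le\delta$, and hence $\tilde Z\succeq X^\circ$. The set (4) therefore contains a ball of radius $\delta/2$, and the ellipsoid method applies.

By the Schur complement, $\tilde Z\succeq\binom IV\tilde Z_{11}(I\ \ V^T)$. Using (3) and $\langle Y,\Pi Z\rangle=0$,

$$\|V-W\|^2\le\langle Y^\circ,\tilde Z\rangle=\langle Y^\circ-Y,\Pi Z\rangle+\delta\operatorname{tr}Y^\circ\le20K^2\theta+4pK\delta\le\tfrac14.\qquad\blacksquare$$

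#### 3.1.2. Long step

Define

$$H_V=\begin{pmatrix}0&0\\-V&I\end{pmatrix},\qquad \mathcal H_V(Z)=H_VZ+ZH_V^T,\qquad \rho(V)=\|(1-\Pi)\mathcal H_V\Pi\|.$$

Thus $\rho(V)$ measures how far $\mathcal L_{U,r}$ is from being invariant under $\mathcal H_V$. Since $\mathcal H_V$ is affine in $V$, minimizing $\rho(V)^2$ is a linear least-squares problem. The next proposition shows that a small residual certifies a small error.

**Proposition 2:** *Let $\eta=\max(\rho(V),\theta)$. If $0<\beta\le1/2$ and $\beta^2\ge200K^2\eta$, then $\|V-W\|\le\beta$.*

**Proof:** Put $d=\|V-W\|$, $h=2+d$, $\mathcal H=\mathcal H_V$ and $Q=I-H_V$. Then $\|H_V\|_2,\|Q\|_2\le1+\|V\|\le h$. Since $H_V^2=H_V$, we have $\mathcal H^2X=\mathcal HX+2H_VXH_V^T$. Therefore

$$\begin{pmatrix}I\\V\end{pmatrix}\hat X_{11}\begin{pmatrix}I&V^T\end{pmatrix}=QXQ^T=X-\tfrac32\mathcal HX+\tfrac12\mathcal H^2X. \tag{5}$$

Let $\mathcal R=(1-\Pi)\mathcal H\Pi$. From $\Pi X=X$ and $\Pi Y=0$ we get

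$$\langle Y,X\rangle=0,\qquad\langle Y,\mathcal HX\rangle=\langle Y,\mathcal RX\rangle,\qquad\langle Y,\mathcal H^2X\rangle=\langle Y,(\mathcal{RH}+\mathcal{HR})X\rangle .$$

As $\|\mathcal H\|_2\le2h$ and $h\ge2$, it follows that

$$\langle Y,QXQ^T\rangle\le16K^2\rho(V)\left(\tfrac32+2h\right)\le22K^2h^2\rho(V).$$

The matrix (5) has norm at most $Kh^2$. So by Lemma 1,

$$d^2\le\langle Y^\circ,QXQ^T\rangle\le22K^2h^2\rho(V)+4K^2h^2\theta\le\tfrac{26}{200}\beta^2h^2 .$$

Hence $d\le\frac25\beta(2+d)\le\frac45\beta+\frac15d$, which gives $d\le\beta$. ■

Table 1 combines the two steps. Comparisons involving $\rho(V)$ are made after squaring, so no square root is needed.

**Table 1.** Algorithmic Framework

> **Input:** A basis of $\mathcal L$, the partition $p=a+b$, and $K,r_0,R$.
>
> **Init:** $U=0$, $r=R$.
>
> **Step I:** If $r<256pK^2r_0$, return $(U,r)$. Otherwise compute $\Pi$, a minimizer $V$ of $\rho$, and $\eta=\max(\rho(V),r_0/r)$.
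>
> **Step II:** If $200K^2\eta\le1/4$, let $\beta$ be the smallest of $2^{-1},2^{-2},2^{-4},2^{-8},\dots$ with $\beta^2\ge200K^2\eta$. Otherwise let $\beta=1/2$ and replace $V$ by the matrix of Proposition 1.
>
> **Step III:** Replace $(U,r)$ by $(U+rV,\beta r)$ and go to Step I.

### 3.2. Convergence Property

The residual is small except near a few scales, however degenerate $\mathcal L$ may be.

**Lemma 2:** *Let $m=\dim\mathcal L$. There is a set $\Sigma$ of at most $2m$ real numbers, depending only on $\mathcal L$ and $U^*$, such that under (2), with $s=\ln(1/r)$,*

$$\min_V\rho(V)\le16(2m)^{3/2}e^{-\operatorname{dist}(s,\Sigma)}. \tag{6}$$

**Proof:** Let $\Pi_s$ be the orthogonal projector onto $\mathcal L_{U^*,r}$, and put $\rho_s=\|(1-\Pi_s)\mathcal H_0\Pi_s\|$. Let $E=\begin{pmatrix}I&0\\W&I\end{pmatrix}$ and $\mathcal E(Z)=EZE^T$. Then $\mathcal E$ maps $\mathcal L_{U^*,r}$ onto $\mathcal L_{U,r}$, $\|\mathcal E^{\pm1}\|_2\le4$, and $\mathcal H_W=\mathcal E\mathcal H_0\mathcal E^{-1}$. Hence

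$$(1-\Pi)\mathcal H_W\Pi=(1-\Pi)\,\mathcal E\,(1-\Pi_s)\mathcal H_0\Pi_s\,\mathcal E^{-1}\Pi,$$

so $\rho(W)\le16\rho_s$.

The operator $\mathcal H_0$ is self-adjoint with eigenvalues in $\{0,1,2\}$, and $\mathcal L_{U^*,r}=e^{s\mathcal H_0}\mathcal L_{U^*,1}$. Work in an orthonormal eigenbasis of $\mathcal H_0$, and let the columns of $B$ be a basis of $\mathcal L_{U^*,1}$. By the Cauchy–Binet formula,

$$\phi(s):=\ln\det(B^Te^{2s\mathcal H_0}B)=\ln\sum_{k=0}^{2m}c_ke^{2ks},\qquad c_k\ge0. \tag{7}$$

A change of the basis $B$ only adds a constant to $\phi$. At a given $s$ we may thus assume that $B_s=e^{s\mathcal H_0}B$ has orthonormal columns. Differentiating twice gives

$$\phi''(s)=4\left(\|\mathcal H_0B_s\|^2-\|B_s^T\mathcal H_0B_s\|^2\right)=4\rho_s^2 .$$

Comparing with the right side of (7), $\rho_s^2$ is the variance of $k$ under probabilities proportional to $c_ke^{2ks}$.

Let $\Sigma$ be the set of breakpoints of the convex piecewise linear function $\max_{c_k>0}(\ln c_k+2ks)$. There are at most $2m$ of them. Let $0\le t\le\operatorname{dist}(s,\Sigma)$. One index $k_0$ attains the maximum on all of $[s-t,s+t]$. Evaluating at the two endpoints gives

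$$c_ke^{2ks}\le e^{-2|k-k_0|t}\,c_{k_0}e^{2k_0s}.$$

Therefore $\rho_s^2\le\sum_{k\ne k_0}(k-k_0)^2e^{-2t}\le(2m)^3e^{-2t}$, and (6) follows. ■

**Proposition 3:** *If $U^*$ is a $(K,r_0)$-anchor and $R\ge\max(r_0,\|U^*\|)$, the algorithm returns $(U,r)$ with $\|U-U^*\|\le r<256pK^2r_0$ after*

$$O\big(m\,[\log(2mK)+\log\log(4R/r_0)]\big)$$

*iterations. It uses $\operatorname{poly}(p,\log2K,\log\log(4R/r_0))$ operations.*

**Proof:** In both cases of Step II we have $\beta\ge\theta$. So Propositions 1 and 2 preserve (2). In both cases we also have $\beta\le1/2$ and $\beta^4<200K^2\eta$.

Add $s_0=\ln(1/r_0)$ to $\Sigma$, and let $t$ be the distance from $s$ to this enlarged set. Then $t\le\ln(R/r_0)$ and $\theta=e^{s-s_0}\le e^{-t}$. Put $c=\ln(3200K^2(2m)^{3/2})$. By Lemma 2, an iteration increases $s$ by

$$\ln(1/\beta)\ge\max\{\ln2,\ (t-c)/4\}. \tag{8}$$

Assign each iteration to a nearest point of the enlarged set, and fix one such point. Its iterations with $t\le2c$ lie in an interval of length $4c$, so there are $O(c)$ of them. Those with $t>2c$ and $2^j\le t<2^{j+1}$ advance by at least $2^j/8$, so there are at most 16 for each $j$. Summing over $j$ and over the at most $2m+1$ points gives the iteration bound.

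Each iteration consists of linear algebra, $O(\log\log(4R/r_0))$ squarings, and at most one use of Proposition 1. ■

## 4. RESULTS FOR THE EXISTENCE AND MAX-MIN PROBLEMS

### 4.1. Forest Patterns

**Theorem 1:** *Let $A_1,\dots,A_n\in\mathbb S^p$ have a common forest pattern, and let their span have margin $\mu>0$. Then there is a circuit of size $\operatorname{poly}(n,p,\log\log(4/\mu))$ that computes, from the entries of the $A_k$, coefficients $\alpha$ with $\sum_k\alpha_kA_k\succ0$. The circuit depends on the instance.*

**Proof:** We describe a computation that uses a few advice integers, each of which has a short circuit. Deleting the comparisons from its run gives the required circuit.

1) *Reduction to blocks of order at most two.* A positive semidefinite matrix with a forest pattern is a sum of positive semidefinite blocks, each supported on an edge or a vertex [15]. This follows by eliminating the leaves one at a time.

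Let $\mathcal L$ be the space of block diagonal matrices, with one block for each edge and each vertex, whose blocks add up to an element of the span. A positive definite element of $\mathcal L$ yields a PDLC by linear algebra.

If $X$ attains the margin $\mu$, decompose $X-\mu I$ as above. Add $(\mu/p)I$ to every edge block, and add the rest of $\mu I$ to the vertex blocks. This shows that $\mathcal L$ has margin at least $\mu/p$. Its order is at most $3p$. From now on, $p$ and $\mu$ refer to $\mathcal L$.

2) *The advice.* Let $X^*$ maximize the determinant over the positive definite elements of $\mathcal L$ with trace one. Optimality gives

$$\langle (X^*)^{-1},X\rangle=p\operatorname{tr}X\qquad(X\in\mathcal L). \tag{9}$$

Taking an $X$ that attains the margin, we get $\operatorname{tr}(X^*)^{-1}\le p/\mu$.

Put the second index of every $2\times2$ block in the second part of the partition, and all other indices in the first part. Then both $X^*_{11}$ and $((X^*)^{-1})_{22}$ are diagonal. Hence there is $P=\operatorname{diag}(2^{e_i})$, with integers $0\le e_i\le1+\log_4(p/\mu)$, such that $\tilde X=PX^*P$ and $T=(\tilde X^{-1})_{22}$ satisfy

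$$I\preceq\tilde X_{11}\preceq4I,\qquad I\preceq T\preceq4I. \tag{10}$$

The advice consists of $P$ and the least power of two $R\ge p/\mu$. By repeated squaring, each of these numbers has a circuit of size $O(\log\log(4p/\mu))$.

3) *The anchor.* Let $\mathcal L'=\{\operatorname{diag}(\operatorname{tr}X,PXP):X\in\mathcal L\}$, with the new index in the first part. It contains $\operatorname{diag}(1,\tilde X)$. By (9), it is orthogonal to $\operatorname{diag}(-p,\tilde X^{-1})$.

Put $U^*=(0\ \ \ \tilde X_{21}\tilde X_{11}^{-1})$. The Schur complement of $\tilde X_{11}$ in $\tilde X$ is $T^{-1}$. So $\mathcal L'_{U^*,1}$ and its orthogonal complement contain, respectively,

$$\hat X=\operatorname{diag}(1,\tilde X_{11},T^{-1}),\qquad \hat Y=\operatorname{diag}(-p,\tilde X_{11}^{-1},T).$$

By (10), $U^*$ is an $(8p,1)$-anchor of $\mathcal L'$. Moreover,

$$\|U^*\|^2\le\operatorname{tr}(T\tilde X_{21}\tilde X_{11}^{-1}\tilde X_{12})\le\operatorname{tr}(T\tilde X_{22})=\operatorname{tr}\big(((X^*)^{-1})_{22}X^*_{22}\big)\le p/\mu,$$

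so $\|U^*\|\le R$. Proposition 3 now gives $U$ with $\|U-U^*\|\le\operatorname{poly}(p)$, within the claimed number of operations. If the second part is empty, this step is skipped.

4) *The solution.* We have $G_{U,1}=EG_{U^*,1}$ with $\|E^{\pm1}\|_2\le1+\|U-U^*\|$. So $\mathcal L'_{U,1}$ contains the positive definite matrix $E\hat XE^T$, whose condition number is $\operatorname{poly}(p)$.

Let $\Pi$ project onto $\mathcal L'_{U,1}$. For a suitable $R'=\operatorname{poly}(p)$, the set $\{Z:\Pi Z\succeq I,\ \|Z\|\le R'\}$ contains a unit ball around a multiple of $E\hat XE^T$. The ellipsoid method finds a point $Z$ in it. Undoing the congruences turns $\Pi Z$ into a positive definite element of $\mathcal L$. ■

For rational data, $\log\log(4/\mu)$ is polynomial in the input length. This leads to the next theorem, whose proof is in Appendix B.

**Theorem 2:** *Let $A(\alpha)=A_0+\sum_k\alpha_kA_k$, where $A_0,\dots,A_n$ are rational symmetric matrices with a common forest pattern.*

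*1) Deciding whether $A(\alpha)\succ0$ has a real solution is in $\mathrm{NP}^{\mathrm{PosSLP}}\cap\mathrm{coNP}^{\mathrm{PosSLP}}$. The same holds for $A(\alpha)\succeq0$.*

*2) Feasibility of rational second-order cone programs is in this class. It is in NP if and only if PosSLP is in NP, and it is then also in coNP.*

In particular, 1) covers the existence problem of [1] with zero tolerance, when the matrices have a common forest pattern, the constraint set is a finite intersection of half-spaces and ellipsoids, and all data are rational.

### 4.2. Arbitrary Patterns

Let $\mathcal M\subseteq\mathbb S^p$ be spanned by $n$ given matrices, and let $C,D\in\mathbb S^p$. Consider the dual pair of semidefinite programs

$$\min\{\langle D,X\rangle:X\in C+\mathcal M,\ X\succeq0\},\qquad\min\{\langle C,Y\rangle:Y\in D+\mathcal M^\perp,\ Y\succeq0\}.$$

The max-min eigenvalue problem over a nonempty compact set $\{\alpha:B(\alpha)\succeq0\}$, with $B$ affine, has this form. Take $X=\operatorname{diag}(A(\alpha)-\lambda I,B(\alpha))$ and minimize $-\lambda$. Under strict complementarity, no advice is needed.

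**Theorem 3:** *Suppose there are positive semidefinite $X^*\in C+\mathcal M$ and $Y^*\in D+\mathcal M^\perp$ with*

$$X^*Y^*=0,\qquad\kappa^{-1}I\preceq X^*+Y^*\preceq\kappa I .$$

*Given $\kappa\ge1$ and $\epsilon\in(0,1]$, a deterministic algorithm uses $\operatorname{poly}(n,p,\log2\kappa,\log\log(4/\epsilon))$ operations to find $X\in C+\mathcal M$ and $Y\in D+\mathcal M^\perp$ with*

$$X,Y\succeq-\epsilon I,\qquad|\langle D,X-X^*\rangle|\le\epsilon,\qquad|\langle C,Y-Y^*\rangle|\le\epsilon .$$

The proof is in Appendix C. Neither strict feasibility nor uniqueness of the optimal solutions is assumed.

## 5. CONCLUSION

For forest patterns, the exponential length of a PDLC disappears when its coefficients are written as circuits. Whether second-order cone feasibility is in NP is therefore exactly the question whether PosSLP is in NP. For arbitrary matrices, strict complementarity gives a global operation count that is polynomial in $\log\kappa$ and $\log\log(1/\epsilon)$.

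Two questions remain open. We do not know how to find the exponents in (10) with polynomially many deterministic operations. We also do not know whether Theorem 1 holds for all patterns, even for $3\times3$ blocks, where a diagonal scaling need not achieve (10).

## Appendix

### A. Proof of Lemma 1

Let $E=\begin{pmatrix}I&0\\W&I\end{pmatrix}$, $F=\operatorname{diag}(I,\theta I)$ and $F'=\theta F^{-1}=\operatorname{diag}(\theta I,I)$. Then $G_{U,r}=EFG_{U^*,r_0}$ and $\|E^{\pm1}\|_2\le2$. Hence

$$X=EF\hat XFE^T\in\mathcal L_{U,r},\qquad Y=E^{-T}F'\hat YF'E^{-1}\in(\mathcal L_{U,r})^\perp,$$

and $X_{11}=\hat X_{11}$. Replacing $\theta$ by zero in $F$ and $F'$ gives $X^\circ$ and $Y^\circ$. Since $\theta\le1$, this changes $F\hat XF$ and $F'\hat YF'$ by at most $K\theta$ in norm. The bounds in 1) follow.

The left side of (3) equals $\operatorname{tr}(\hat Y_{22}(V-W)M(V-W)^T)$. It is at least $\|V-W\|^2$ because $\hat Y_{22}\succeq I$ and $M\succeq I$. ■

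### B. Proof of Theorem 2

We use the following consequence of [16]. There is an absolute constant $c_0$ such that every system of integer quadratic equations of bit length $\ell$ that is solvable over $\mathbb R$ has a solution with coordinates bounded by $2^{2^{\ell^{c_0}}}$. We call this the *ball bound*. It has a circuit of size $\operatorname{poly}(\ell)$.

Semidefinite constraints become quadratic equations through $X=FF^T$. Rational data given by circuits are handled by adding one equation for each gate. We allow such data throughout. The passage between strict and non-strict inequalities below is standard; see also [7].

*Strict feasibility is in $\mathrm{NP}^{\mathrm{PosSLP}}$.* The system $A(\alpha)\succ0$ is solvable if and only if the space of matrices $\operatorname{diag}(\alpha_0,\sum_{k\ge0}\alpha_kA_k)$ contains a positive definite element. In that case, the ball bound applied to $X=I+FF^T$ shows that its margin is at least $2^{-2^{\operatorname{poly}(\ell)}}$.

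We guess the circuit of Theorem 1 and write each gate as a quotient of two division-free circuits. PosSLP queries then verify that no division by zero occurs, and that all pivots of Gaussian elimination on the resulting combination are positive.

*The other three cases.* By the ball bound, choose $R$ such that each of $A(\alpha)\succeq0$ and $A(\alpha)\succ0$, if solvable, has a solution with $\|\alpha\|_\infty\le R$. For the strict system, use the equations $A(\alpha)=FF^T+y^2I$ and $yz=1$.

Let $\mathcal C$ be the cone of matrices with the given pattern whose vertex and edge principal submatrices are positive semidefinite. For $X$ with this pattern,

$$\lambda_{\min}(X)=\min\{\langle Y,X\rangle:Y\in\mathcal C,\ \operatorname{tr}Y=1\}.$$

Indeed, the block decomposition of $X-\lambda_{\min}(X)I$ gives "$\le$". Restricting $uu^T$ to the pattern, for a unit eigenvector $u$ of the smallest eigenvalue, gives equality. By the minimax theorem,

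$$v:=\max_{\|\alpha\|_\infty\le R}\lambda_{\min}(A(\alpha))=\min_{Y\in\mathcal C,\ \operatorname{tr}Y=1}\Big(\langle Y,A_0\rangle+R\sum_{k\ge1}|\langle Y,A_k\rangle|\Big).$$

Consider the system stating that a feasible $\alpha$ has value at least $w$, a feasible $Y$ has value at most $w$, and $zw=1$. If $v\ne0$, it is solvable and forces $z=1/v$. The ball bound thus gives $\gamma>0$, with a short circuit, such that $v=0$ or $|v|>\gamma$. Consequently:

- $A(\alpha)\succeq0$ is solvable if and only if $v>-\gamma$.
- $A(\alpha)\succeq0$ is unsolvable if and only if $v<0$.
- $A(\alpha)\succ0$ is unsolvable if and only if $v<\gamma$.

By continuity, $v>t$ holds exactly when $A(\alpha)-tI\succ0$, $|\alpha_k|<R$ is solvable. Likewise, $v<t$ holds exactly when there are $Y$, with positive definite vertex and edge submatrices, and numbers $b_k>\pm\langle Y,A_k\rangle$ such that

$$\langle Y,A_0-tI\rangle+R\sum_kb_k<0.$$

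Both are strict feasibility problems with a forest pattern. This proves 1).

*Part 2).* The constraint $\|x\|\le t$ is the arrowhead inequality $\begin{pmatrix}t&x^T\\x&tI\end{pmatrix}\succeq0$, so 1) applies. PosSLP reduces to its complement by $N\mapsto1-N$. If it is in NP, it is therefore in $\mathrm{NP}\cap\mathrm{coNP}$, and then $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$.

For the converse we recall the reduction of [9]. Use the identities

$$2xy=(x+y)^2-x^2-y^2,\qquad(x-y)^2=2x^2+2y^2-(x+y)^2 .$$

They express the output of a division-free circuit as $u-w$, where $u$ and $w$ are computed from 0 and 1 by additions, squarings and halvings. Replace each gate equation by the inequality "output $\ge$ function of the inputs". By monotonicity, $u$ and $w$ become the minima of strictly feasible second-order cone programs. By strong duality, $u$ is also the attained maximum of the dual program. Thus $u\ge w+1$ is a second-order cone feasibility problem of polynomial size. ■

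### C. Proof of Theorem 3

We use the homogeneous self-dual formulation [17]. Let $\mathcal T$ be the linear space of pairs $\bar X=\operatorname{diag}(\tau,X)$, $\bar Y=\operatorname{diag}(\omega,Y)$ with

$$X\in\tau C+\mathcal M,\qquad Y\in\tau D+\mathcal M^\perp,\qquad\omega=\tau\langle C,D\rangle-\langle D,X\rangle-\langle C,Y\rangle .$$

On $\mathcal T$ we have $\langle\bar X,\bar Y\rangle=\langle X-\tau C,Y-\tau D\rangle=0$. The pair $\bar X^*=\operatorname{diag}(1,X^*)$, $\bar Y^*=\operatorname{diag}(0,Y^*)$ belongs to $\mathcal T$. Polarization gives

$$\langle\bar X,\bar Y^*\rangle+\langle\bar Y,\bar X^*\rangle=0\quad\text{on }\mathcal T. \tag{11}$$

Define

$$\Phi(\bar X,\bar Y)=\begin{pmatrix}\bar X+\bar Y&\bar X-\bar Y\\\bar X-\bar Y&\bar X+\bar Y\end{pmatrix},\qquad\mathcal L=\Phi(\mathcal T),\qquad a=b=p+1.$$

By (11), $\Phi(\bar Y^*,\bar X^*)\in\mathcal L^\perp$.

Let $M=\bar X^*+\bar Y^*$. Let $P_+$ and $P_-$ be the orthogonal projectors onto the ranges of $\bar X^*$ and $\bar Y^*$. They are complementary. With $U^*=P_+-P_-$,

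$$\Phi(\bar X^*,\bar Y^*)=\begin{pmatrix}I\\U^*\end{pmatrix}M\begin{pmatrix}I&U^*\end{pmatrix},\qquad\Phi(\bar Y^*,\bar X^*)=\begin{pmatrix}-U^*\\I\end{pmatrix}M\begin{pmatrix}-U^*&I\end{pmatrix}.$$

So for every $r_0>0$, (1) holds with $\hat X=\operatorname{diag}(\kappa M,0)$, $\hat Y=\operatorname{diag}(0,\kappa M)$ and $K=(p+1)\kappa^2$. Also $\|U^*\|\le p+1$. By Proposition 3 we obtain, within the claimed number of operations, a pair $(U,r)$ with

$$\|U-U^*\|\le r\le\epsilon/(80K^2).$$

Since $r_0$ in (1) can be taken arbitrarily small, Proposition 1 applies at this pair. Its matrix $\Pi Z$ is an element $Z'\in\mathcal L_{U,r}$ with $Z'_{11}\succeq I/2$ and $\|Z'\|\le5K$. Write $G_{U,r}^{-1}Z'G_{U,r}^{-T}=\Phi(\bar X,\bar Y)$ with $(\bar X,\bar Y)\in\mathcal T$.

The matrix $G_{U,r}^{-1}=\begin{pmatrix}I&0\\U&rI\end{pmatrix}$ is within spectral distance $2r$ of $J=\begin{pmatrix}I&0\\U^*&0\end{pmatrix}$, and $\|J\|_2=\sqrt2$. Hence $\|\Phi(\bar X,\bar Y)-JZ'J^T\|\le40Kr$. Applying the congruences by $\frac12(I\ \ \pm I)$ gives

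$$\|\bar X-P_+Z'_{11}P_+\|\le20Kr,\qquad\|\bar Y-P_-Z'_{11}P_-\|\le20Kr. \tag{12}$$

The first coordinate vector lies in the range of $P_+$, so $\tau\ge\frac12-20Kr\ge\frac14$. We return $X/\tau$ and $Y/\tau$. They satisfy the affine constraints, and by (12) their eigenvalues are at least $-80Kr\ge-\epsilon$.

Finally, $\bar Y^*P_+=0$ and $\|\bar Y^*\|\le K$. So (12) gives

$$|\langle D,X/\tau-X^*\rangle|=|\langle Y^*,X\rangle|/\tau=|\langle\bar Y^*,\bar X\rangle|/\tau\le80K^2r\le\epsilon .$$

The dual bound follows in the same way, by pairing $\bar Y$ with $\operatorname{diag}(0,X^*)$. ■
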